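# Anderson Mixing on Sampled Transitions: Bias, Exact Convergence, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Anderson mixing in reinforcement learning fits the mixing weights to Bellman residuals. Model-free implementations fit them to temporal-difference (TD) errors, which do not vanish at the solution. We ask whether such an algorithm can find the solution at all, even with unlimited data, and study this for the damped, regularized MellowMax scheme of Sun et al.

In episodic tasks the scheme can converge to a wrong value for every memory and every regularization strength. In continuing tasks, invariance under constant shifts can remove the bias entirely, and we determine the sharp spectral threshold for this mechanism. To sustain a rate $\rho$, the modes that affect the bias must decay at rate $\rho^2$. Consequently, on every communicating MDP, a suitably tuned scheme converges exactly after a warm-up, at an asymptotic rate independent of the discount factor. Without regularization, we find the exact threshold between convergence and almost-everywhere non-convergence on a two-state chain.

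## 1 Introduction

Value-based reinforcement learning (RL) approaches a fixed point through repeated Bellman backups, which is slow when the discount factor is near one. Anderson mixing [2] replaces the latest backup by an affine combination of recent ones, with weights chosen to make the combined residual small. Geist and Scherrer [3] applied it to value iteration, and Shi et al. [4] applied it to deep RL. Sun et al. [1] combined damping, the MellowMax operator [5] and the adaptive penalty of Fu, Zhang and Boyd [6] into a method called *Stable AA*.

The main convergence results use a residual that vanishes at the fixed point. This holds for the local analyses [1, 7, 8], for Lerman and Zhang's criterion for acceleration [9], and for the global threshold of Quartz, Liu and De Sterck [10]. Results for inexact residuals either stop at the noise level [11] or tie the allowed perturbation to the target tolerance [12].

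A model-free agent does not observe Bellman residuals. Algorithm 1 of [1] computes its weights from sampled transitions, so it minimizes a squared TD error. This objective contains a variance term that no amount of data removes, which is Baird's double-sampling problem [13]. Geist and Scherrer remark that the weights are therefore biased. Shi et al. bound the effect of a perturbation on one weight vector under a fixed penalty. We know of no analysis of where the resulting iteration goes.

There is reason to expect failure. The unwanted term is linear in the differences between iterates, while the curvature and the penalty are quadratic in them. The bias therefore need not shrink when the steps do.

In this paper we show that this failure occurs, and we identify a mechanism that prevents it.

- A run that converges to the solution with bounded weights obeys a *square law*: the part of its error that can affect the bias is quadratically small (Theorem 1). In generic episodic evaluation, this rules out convergence under the hypothesis on the weights made in [1].
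- In continuing tasks, constant errors do not affect the bias. We find the sharp threshold for stable convergence along the constant direction (Theorem 2). It can be met on every communicating MDP, at a rate independent of the horizon (Corollary 2).
- Sampling has a definite price. At memory one, it changes the best stable rate of this mechanism from $\lambda$ to $\lambda^{1/3}$, where $\lambda$ is the second eigenvalue of a chain with nonnegative spectrum (Corollary 3).

Extrapolation along the dominant eigenvector is a classical idea in dynamic programming [14]. What is new here is that a biased least-squares fit can carry it out with no limiting error, together with the condition under which it does.

## 2 Bias Analysis of Anderson Mixing on TD Errors

We define the algorithm and then derive the constraint that sampling places on convergent runs. All proofs are in the appendices.

**Background.** Let $\mathcal S$ and $\mathcal A$ be finite, with $0<\gamma<1$ and $\omega>0$. Let $\mathcal D$ be a finitely supported law on transitions $(s,a,r,s')$ that gives positive mass to every pair $(s,a)$. It may be the true sampling law. It may also be the empirical law of a replay buffer, in which case the MDP is the empirical one. Inner products and the norm $\|\cdot\|$ are those of $L^2(\mathcal D)$. The TD error of $Q$ is

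$$
\hat e(Q)=r+\gamma\,mm_\omega Q(s',\cdot)-Q(s,a),\qquad
mm_\omega Q(s',\cdot)=\frac1\omega\log\Big(\frac1{|\mathcal A|}\sum_{a'}e^{\omega Q(s',a')}\Big).
$$

In an *episodic* task, $s'$ may be a terminal symbol whose value is fixed at zero. In a *continuing* task this never happens. The case $|\mathcal A|=1$ is policy evaluation.

Let $\mathcal V$ be a linear space of functions of $(s,a)$, with orthogonal projection $\Pi$. For $0<\beta\le1$, the damped fitted backup is

$$F(Q)=Q+\beta\,\Pi\hat e(Q),\qquad Q\in\mathcal V.$$

In the *tabular* case $\mathcal V$ contains all functions of $(s,a)$. Then $F=(1-\beta)I+\beta\mathcal T_{mm}$, where $\mathcal T_{mm}$ is the MellowMax Bellman operator.

**Assumption 1.** $F$ has a fixed point $Q^*$, and $1$ is not an eigenvalue of $M=DF(Q^*)$.

This always holds in the tabular case, where $F$ is a sup-norm contraction.

### 2.1 Stable AA on TD Errors

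Fix a memory $m\ge1$ and a regularization strength $\eta>0$. A *run* starts from a window $Q_0,\dots,Q_{-m}\in\mathcal V$. Put $\hat e_k=\hat e(Q_k)$. Let $\Delta_k$ and $H_k$ have columns $Q_{k-i}-Q_{k-i-1}$ and $\hat e_{k-i}-\hat e_{k-i-1}$, respectively, for $0\le i<m$. Set

$$
\tau_k=\operatorname*{argmin}_{\tau\in\mathbb R^m}\ \|\hat e_k-H_k\tau\|^2+\nu_k|\tau|^2,
\qquad \nu_k=\eta\big(\|\Delta_k\|_F^2+\|H_k\|_F^2\big),\tag{1}
$$

with $\tau_k=0$ if $\Delta_k=0$. With the conventions $\tau_{k,-1}=1$ and $\tau_{k,m}=0$, the update is

$$
Q_{k+1}=\sum_{i=0}^m\alpha_{k,i}F(Q_{k-i}),\qquad \alpha_{k,i}=\tau_{k,i-1}-\tau_{k,i}.\tag{2}
$$

This is Algorithm 1 of [1] with a full batch and an exactly solved regression over $\mathcal V$. Replacing $\hat e$ by $\Pi\hat e$ in (1) gives the *exact-residual* algorithm, whose tabular form is the subject of the theory in [1].

### 2.2 The Square Law

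Write $x_k=Q_k-Q^*$ and $\xi=\hat e(Q^*)$, so that $\Pi\xi=0$. Define

$$
g(v)=\langle\xi,D\hat e(Q^*)v\rangle,\qquad
\mathcal N=\{v\in\mathcal V:\ g(M^jv)=0\text{ for all }j\ge0\}.
$$

The functional $g$ is the derivative of $\frac12\|\hat e(Q)\|^2$ at $Q^*$, and it would be zero for exact residuals. In the language of linear systems, $\mathcal N$ is the unobservable subspace of $(g,M)$. We call the eigenvalues of $M$ on $\mathcal V/\mathcal N$ *visible*.

**Theorem 1.** *Under Assumption 1, suppose a run converges to $Q^*$ with bounded weights. Then there are $C$ and $L$ such that, for all large $k$,*

$$\operatorname{dist}(x_k,\mathcal N)\le C\max_{1\le i\le L}\|x_{k-i}\|^2 .$$

**Corollary 1.** *If also $\mathcal N=\{0\}$ and $M$ is invertible, then no run converges to $Q^*$ with bounded weights and $\liminf_k|\alpha_{k,m}|>0$.*

The next proposition shows that visibility is typical.

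**Proposition 1.** *Consider tabular evaluation with rewards $r(s)$. Suppose the transition matrix $P$ on nonterminal states is nonzero and irreducible. If $Pv=\lambda v$ with $v\ne0$ and $|\lambda|<1$, then $g(v)\ne0$ for almost every reward vector. In particular, if termination is possible and $P$ has distinct eigenvalues, then $\mathcal N=\{0\}$ for almost every reward vector.*

In this setting $M$ is invertible for all but finitely many $\beta$. Theorems 1 and 2 of [1] assume that the weights are bounded and bounded away from zero. Once the weights are fitted to TD errors, that assumption is incompatible with convergence to $Q^*$ in generic episodic evaluation.

## 3 Convergence and Stability Analysis in Continuing Tasks

Theorem 1 leaves room for linear convergence along $\mathcal N$. Continuing tasks always supply such a direction.

**Assumption 2.** The task is continuing and $\mathbf 1\in\mathcal V$.

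### 3.1 The Sharp Threshold

Put

$$
h=1-\gamma,\qquad \rho_0=1-\beta h,\qquad
\kappa=\frac{h^2}{h^2+\eta(1+h^2)},\qquad \rho=(1-\kappa)\rho_0 .
$$

Since MellowMax commutes with constant shifts,

$$
\hat e(Q+c\mathbf 1)=\hat e(Q)-hc,\qquad F(Q+c\mathbf 1)=F(Q)+\rho_0c\mathbf 1.\tag{3}
$$

Moreover $\mathbb E\xi=0$, so $g(\mathbf 1)=0$ and $\mathbf 1\in\mathcal N$. For every $c\neq0$, the sequence $Q_k=Q^*+c\rho^k\mathbf 1$ is a run (Appendix B). We call it a *reference run*. Its weights $\alpha^*$ are constant and are given by

$$
\tau_i^*=-\frac{\kappa}{1-\rho}\cdot\frac{\rho^{1-i}}{\sum_{j=0}^{m-1}\rho^{-2j}},\qquad 0\le i<m.\tag{4}
$$

As $\eta$ ranges over $(0,\infty)$, the rate $\rho$ ranges over $(0,\rho_0)$. The question is which of these rates survive a perturbation.

Call a run *regular* if $\alpha_k\to\alpha^*$ and $\rho^{-k}x_k$ tends to a nonzero constant function. Call a reference run *stable* if, for every $\epsilon>0$, all runs with sufficiently close initial windows satisfy

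$$|\alpha_k-\alpha^*|+\|\rho^{-k}x_k-c\mathbf 1\|\le\epsilon\qquad\text{for all }k\ge0 .$$

For $\mu\in\mathbb C$, let $\chi(\mu)$ be the largest modulus of a root of

$$z^{m+1}=\mu\sum_{i=0}^m\alpha_i^*z^{m-i}.\tag{5}$$

Let $R$ be the maximum of $\chi$ over the eigenvalues of $M$ on $\mathcal V/\mathbb R\mathbf 1$. Let $R_{\rm vis}\le R$ be its maximum over the visible eigenvalues. An empty maximum is zero.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $R<\rho$ and $R_{\rm vis}<\rho^2$, then every reference run is stable, and all runs starting close enough to it are regular.*

*(b) If $R>\rho$ or $R_{\rm vis}>\rho^2$, then no reference run is stable.*

*(c) In case (a), suppose also that $F^jQ\to Q^*$ for every $Q\in\mathcal V$, and that $M$ has spectral radius below $\rho_0^2$ on $\mathcal V/\mathbb R\mathbf 1$. Then for almost every $Q$ and every sufficiently large $N$, the run with initial window $(F^{N+m}Q,\dots,F^NQ)$ is regular.*

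*The same statements hold for the exact-residual algorithm with $R_{\rm vis}=0$.*

Thus sampling changes the stability criterion in exactly one way: visible modes must decay at rate $\rho^2$ instead of $\rho$. When they do, the bias disappears from both the limit and the weights, although the TD errors stay of order one. The theorem also covers function approximation with nonzero Bellman error.

Algorithm 1 of [1] refits its weights on a minibatch at every gradient step. If those minibatches are drawn independently of the transitions being regressed, the regression sees the averaged weights. In that form, large batches are unnecessary.

**Proposition 2.** *Replace $\tau_k$ by the expectation of the solution of (1) computed on $B$ independent draws from $\mathcal D$. If $R<\rho^2$, then parts (a) and (c) of Theorem 2 remain true for every fixed $B\ge1$.*

### 3.2 Acceleration on Communicating MDPs

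An MDP is *communicating* if every state can be reached from every other under some policy.

**Corollary 2.** *Fix a continuing, communicating, tabular MDP, together with $\omega>0$ and $0<\beta<1$. There is $\delta>0$, independent of $\gamma$, such that $M$ has spectral radius at most $1-\delta$ on $\mathcal V/\mathbb R\mathbf 1$.*

*Take $m\ge7/\delta$. For any $\gamma$ with $\beta(1-\gamma)<1/(2m)$, choose $\eta$ so that $\rho=1-1/(2m)$. Then from almost every start, after any sufficiently long warm-up with $F$,*

$$\lim_{k\to\infty}\|Q_k-Q^*\|^{1/k}=1-\frac1{2m}.$$

*This holds for the full-batch algorithm and for every batch size in Proposition 2.*

Each ingredient of Stable AA is used here. MellowMax gives the limiting policy full support, damping removes periodicity, and the penalty sets $\rho$. The required strength is $\eta\sim(2m-1)(1-\gamma)^2$ as $\gamma\to1$. The rate is asymptotic, and the length of the warm-up may depend on $\gamma$.

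### 3.3 The Price of Sampling

**Corollary 3.** *Let Assumptions 1 and 2 hold.*

*(i) Consider tabular evaluation with $m=\beta=1$ and rewards $r(s)$. Let $P$ be irreducible, with spectrum in $[0,1]$ and second eigenvalue $\lambda>0$. Fix $\rho\in(0,1)$, take $\gamma$ sufficiently close to one, and tune $\eta$ to give the rate $\rho$. For almost every reward vector, the reference runs behave as follows.*

| Weights fitted to | Stable if | Not stable if |
|---|---|---|
| Exact residuals | $\rho>\lambda$ | $\rho<\lambda$ |
| TD errors | $\rho>\lambda^{1/3}$ | $\rho<\lambda^{1/3}$ |

*(ii) In general, if $\mu$ is visible and $\rho^{m+2}<\kappa|\mu|$, then no reference run is stable on TD errors. With exact residuals, reference runs are stable for every $m$ whenever $M$ has spectral radius below $\rho/3$ on $\mathcal V/\mathbb R\mathbf 1$.*

At memory one, sampling therefore triples the number of backups per digit at the best stable reference rate. With the other parameters fixed, one nonzero visible eigenvalue destabilizes the reference runs at every sufficiently large memory.

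## 4 Examples

The following two examples show that sampling can destroy convergence to $Q^*$ itself. Neither needs an assumption on the weights.

### 4.1 A Wrong Limit at Every Regularization Strength

Take one state and one action. Each step earns reward $1$, and the episode continues with probability $p\in(0,1)$. Put

$$A=1-\gamma p,\qquad K=A^2+\gamma^2p(1-p),\qquad b=1-\beta A,\qquad \kappa'=\frac{K}{K+\eta(1+K)} .$$

Then $Q^*=1/A$.

**Proposition 3.** *For every $m$, $\beta$ and $\eta$, every run whose initial window is not identically $Q^*$ converges to*

$$Q_\infty=\frac{\beta+b\kappa'A/K}{\beta A+b\kappa'}<Q^* .$$

The experiments in [1] use $\eta=0.1$ and, in the present convention, $\beta=0.9$. With $p=\gamma=0.99$, these values give $Q_\infty\approx10.0$, whereas $Q^*\approx50.3$.

The example also shows that the null set in Theorem 2(c) cannot be removed. Make the terminal state an ordinary absorbing state with zero reward and its own table entry. For $\beta=1$, $p<\gamma$ and large $\eta$, all hypotheses of part (c) then hold. Yet a terminal entry that starts at zero stays at zero, and the run is the one in Proposition 3. Fixing the terminal value at zero places the algorithm on the exceptional set.

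### 4.2 An Exact Threshold Without Regularization

Take states $s=\pm1$, sampled uniformly, with one action and reward $s$. Let $\Pr(s'=s)=(1+\lambda)/2$, where $0<\lambda<1$. Run the tabular algorithm with $m=\beta=1$ and $\eta=0$.

**Theorem 3.** *The set of initial windows from which $Q_k\to Q^*$ has positive Lebesgue measure if $\lambda<1/(2-\gamma)$. It has measure zero if $\lambda>1/(2-\gamma)$.*

With exact residuals, the same method converges from every window, because $P$ is symmetric and each step multiplies the residual norm by at most $\gamma$ [7]. Above the threshold, sampling turns convergence from every start into convergence from almost none.

## 5 Discussion and Conclusion

The results concern an exactly solved regression over a linear class, with a fixed sampling law. They do not cover neural-network training, or the reuse of one minibatch for both the weights and the regression. Theorem 2 is sharp for stability of the reference runs, apart from the cases of equality. It does not exclude other modes of convergence beyond the threshold. Likewise, Corollary 1 does not exclude runs with unbounded or degenerating weights.

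Within this setting, Anderson mixing on TD errors can have the wrong limit however much data or regularization is used. It can also be exactly consistent and accelerated, because constant shifts leave the variance of the TD error unchanged. The square law determines how fast this mechanism can run.

## A Proof: The Square Law

**Proof of Theorem 1.** Put $\epsilon_k=\max_{0\le i\le m}\|x_{k-i}\|$ and

$$\bar x_k=\sum_i\alpha_{k,i}x_{k-i}=x_k-\Delta_k\tau_k .$$

Smoothness of $F$ and boundedness of the weights give

$$x_{k+1}=M\bar x_k+O(\epsilon_k^2).\tag{A1}$$

Call a sequence *negligible* if it is $O(\max_{1\le i\le L}\|x_{k-i}\|^2)$ for some $L$. Since $\|x_{k+1}\|=O(\epsilon_k)$, this class is closed under index shifts in both directions. It is also closed under sums and under multiplication by bounded sequences.

The normal equations of (1) are $H_k^T(\hat e_k-H_k\tau_k)=\nu_k\tau_k$. Here $\tau_k$ is bounded, $H_k=O(\epsilon_k)$, $\nu_k=O(\epsilon_k^2)$ and $\hat e_k=\xi+O(\epsilon_k)$. Hence $H_k^T\xi=O(\epsilon_k^2)$.

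The first entry of $H_k^T\xi$ is $g(x_k-x_{k-1})+O(\epsilon_k^2)$, so $g(x_k-x_{k-1})$ is negligible. Using $x_{k+1}-\bar x_k=(x_{k+1}-x_k)+\Delta_k\tau_k$ and (A1), we conclude that

$$g\big((M-I)\bar x_k\big)\ \text{is negligible}.\tag{A2}$$

Let $\mathcal L$ be the space of linear functionals $\ell$ for which $\ell(x_k)$ is negligible, and let $\mathcal L'=\{\ell:\ell M\in\mathcal L\}$. By (A1), $\mathcal L'\subseteq\mathcal L$. Since $\mathcal L'$ is the kernel of a linear map into $\mathcal V^*/\mathcal L$, its codimension is at most that of $\mathcal L$. Thus $\mathcal L'=\mathcal L$. It follows that $\mathcal L$ is invariant under $\ell\mapsto\ell M$, and that it contains every $\ell$ with $\ell M^n=0$, where $n=\dim\mathcal V$.

Splitting $M$ into its invertible and nilpotent parts, write $g(M-I)=fM+\ell_0$ with $\ell_0M^n=0$. Then $\ell_0(\bar x_k)$ is negligible. By (A2) and (A1), so is $f(x_{k+1})$. Hence $f\in\mathcal L$, and therefore $g(M-I)\in\mathcal L$.

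Since $(M-I)^{-1}$ is a polynomial in $M$, every $gM^j$ lies in $\mathcal L$. The common kernel of $g,gM,\dots,gM^{n-1}$ is $\mathcal N$, which proves the theorem. ∎

**Proof of Corollary 1.** Suppose such a run exists, and let $E_k=\max_{1\le i\le L}\|x_{k-i}\|$. By Theorem 1, $E_k$ is eventually nonincreasing and satisfies $E_{k+L}\le CE_k^2$. Hence $\epsilon_k^{1/k}\to0$.

On the other hand, (A1) gives

$$\alpha_{k,m}x_{k-m}=M^{-1}x_{k+1}-\sum_{i<m}\alpha_{k,i}x_{k-i}+O(\epsilon_k^2).$$

So $\epsilon_k\le C'(\epsilon_{k+1}+\epsilon_k^2)$, and eventually $\epsilon_{k+1}\ge\epsilon_k/(2C')$. Also $\epsilon_k>0$ for large $k$, because $\alpha_{k,m}\ne0$ requires $\Delta_k\ne0$. This contradicts $\epsilon_k^{1/k}\to0$. ∎

**Proof of Proposition 1.** Extend functions by zero at termination. Then $\xi=\gamma(Q^*(s')-PQ^*(s))$, so

$$g(v)=\gamma^2\,\mathbb E\operatorname{Cov}\big(Q^*(s'),v(s')\mid s\big).$$

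The map $r\mapsto Q^*$ is a linear bijection. It therefore suffices to show that this expression is not zero for all $Q^*$.

If it were, taking $Q^*=\operatorname{Re}v$ and $Q^*=\operatorname{Im}v$ would show that $v(s')$ has zero conditional variance. Then $v(s')=\lambda v(s)$ on every possible transition. Following a cycle through a state with $v(s)\ne0$ gives $|\lambda|=1$, a contradiction.

If termination is possible, all eigenvalues of $P$ have modulus below one. If they are distinct, there are finitely many eigenlines, so for almost every $r$ none lies in $\ker g$. A nonzero $\mathcal N$ would contain one after complexification. ∎

## B Proof: Convergence and Stability

Write $x_k=c_k\mathbf 1+w_k$ with $\mathbb Ew_k=0$, and identify $w_k$ with its class in $\mathcal V/\mathbb R\mathbf 1$. Let $y_k$ be its class in $\mathcal V/\mathcal N$. Define

$$
W_k=(w_k,\dots,w_{k-m}),\qquad Y_k=(y_k,\dots,y_{k-m}),
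$$

$$
d_k=(c_{k-i}-c_{k-i-1})_{0\le i<m},\qquad
\sigma_k=\frac{|W_k|}{|c_k|}+\frac{|Y_k|}{c_k^2}.
$$

The norm of $d_k$ is Euclidean. The norms of the windows are fixed but arbitrary until we choose them below.

For bounded weights and small $W_k$, equation (3) and Taylor's theorem give

$$x_{k+1}=\rho_0(c_k-d_k^T\tau_k)\mathbf 1+M\sum_i\alpha_{k,i}w_{k-i}+O(|W_k|^2).\tag{B1}$$

Passing to the two quotients,

$$W_{k+1}=C(\alpha_k)W_k+O(|W_k|^2),\qquad Y_{k+1}=C_{\rm vis}(\alpha_k)Y_k+O(|W_k|^2).\tag{B2}$$

Here $C(\alpha)$ and $C_{\rm vis}(\alpha)$ are the block companion matrices with first row $(\alpha_0M,\dots,\alpha_mM)$ on the respective quotients. Triangularizing $M$ shows that their spectral radii at $\alpha^*$ are $R$ and $R_{\rm vis}$.

**Lemma 1.** *Fix $\Lambda\ge1$. Suppose $0<|c_k|\le\Lambda$, $\Lambda^{-1}\le|d_k|/|c_k|\le\Lambda$, and $\sigma_k$ is small enough. Then, uniformly over such windows,*

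$$
\tau_k=\frac{\kappa c_kd_k}{|d_k|^2}+O(\sigma_k),\qquad
\frac{c_{k+1}}{c_k}=\rho+O(\sigma_k),\qquad \sigma_{k+1}=O(\sigma_k).
$$

*Proof.* By (3), $\hat e_j=\xi-hc_j+b_j$, where $b_j=\hat e(Q^*+w_j)-\xi$. Since $g$ vanishes on $\mathcal N$,

$$b_j=O(|w_j|),\qquad \langle b_j,\xi\rangle=g(w_j)+O(|w_j|^2)=O(|y_j|+|w_j|^2).$$

Drop the index $k$. We have $\Delta=\mathbf 1d^T+O(|W|)$, and the columns of $H+h\mathbf 1d^T$ are differences of the $b_j$. Put $G=h^2dd^T+\eta(1+h^2)|d|^2I$. Then

$$
\begin{aligned}
H^TH+\nu I&=G+O(|c||W|),\\
H^T\hat e&=(h^2c-h\,\mathbb E\xi)\,d+O(|c||W|+|Y|).
\end{aligned}\tag{B3}
$$

Both remainders are $O(c^2\sigma)$. Also $\mathbb E\xi=0$, $\|G^{-1}\|=O(c^{-2})$ and $h^2G^{-1}d=\kappa d/|d|^2$. This proves the first formula. The second follows from (B1), and the third from (B2). ∎

Taking $W_k=0$ in Lemma 1 verifies the reference runs and formula (4).

**Proof of Theorem 2(a).** Choose the window norms so that $\|C(\alpha^*)\|<\rho$ and $\|C_{\rm vis}(\alpha^*)\|<\rho^2$. Put

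$$\theta_k=\max_{0\le i<m}|c_{k-i}/c_{k-i-1}-\rho| .$$

Suppose $0<|c_k|\le\Lambda$ and that $\theta_k,\sigma_k$ lie below a small fixed constant. Lemma 1 gives $\alpha_k=\alpha^*+O(\theta_k+\sigma_k)$. Divide the two equations of (B2) by $|c_{k+1}|$ and $c_{k+1}^2$, respectively. Both remainders become $O(\sigma_k^2)$. So for fixed $q<1$ and $C_1$,

$$\sigma_{k+1}\le q\sigma_k,\qquad |c_{k+1}/c_k-\rho|\le C_1\sigma_k,\qquad 0<|c_{k+1}|\le|c_k| .$$

If $\theta_0$ and $\sigma_0$ are small enough, induction gives $\sigma_k\le q^k\sigma_0$ and $\theta_k\le\max(\theta_0,C_1\sigma_0)$ for all $k$. Consequently $\theta_k\to0$ and $\alpha_k\to\alpha^*$. The product

$$\rho^{-k}c_k=c_0\prod_{j<k}\big(1+O(q^j\sigma_0)\big)$$

has a nonzero limit, and it equals $c_0(1+O(\sigma_0))$ uniformly in $k$. Finally, $|W_k|\le\sigma_k|c_k|$. So the run is regular. The same bounds give stability, because $\theta_0,\sigma_0\to0$ as the initial window approaches that of a reference run. ∎

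Part (b) uses a standard cone estimate.

**Lemma 2.** *Let a real matrix $C$ have spectral radius greater than $r_0>0$. There are a vector $U^\circ$ and constants $r>r_0$ and $\epsilon_0,a_0>0$ with the following property. If $t>0$, $U_0=tU^\circ$ and*

$$|U_{k+1}-CU_k|\le\epsilon_0(|U_k|+tr_0^k)\quad\text{for all }k,$$

*then $|U_k|\ge a_0tr^k$ for all $k$.*

*Proof.* Choose $r_0<r<r'$ below the spectral radius, with no eigenvalue modulus in $[r,r']$. Split $U=U^u+U^s$ spectrally, and choose norms with $|CU^u|\ge r'|U^u|$ and $|CU^s|\le r|U^s|$. By equivalence of norms, we may use $|U|=|U^u|+|U^s|$.

Let $U^\circ$ be a unit vector in the first summand, and put $\epsilon_0=(r'-r)/3$ and $D_k=|U_k^u|-|U_k^s|$. If $D_k\ge tr^k$, then $|U_k|+tr_0^k\le3|U_k^u|$, so

$$D_{k+1}\ge rD_k+(r'-r-3\epsilon_0)|U_k^u|=rD_k .$$

Since $D_0=t$, induction finishes the proof. ∎

**Proof of Theorem 2(b).** Suppose a reference run is stable. For any small $\epsilon$, all runs starting close enough to it satisfy $x_k=O(\rho^k)$ and, by (B2),

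$$W_{k+1}=C(\alpha^*)W_k+O(\epsilon|W_k|).\tag{B4}$$

If $R>\rho$, apply Lemma 2 to $W_k$ with $r_0=\rho$, choosing first $\epsilon$ and then $t$ small. The conclusion contradicts $W_k=O(\rho^k)$.

Otherwise $R\le\rho$ and $R_{\rm vis}>\rho^2$. Choose $\rho_1>\rho$ with $\rho_1^2<R_{\rm vis}$. For small $\epsilon$, (B4) gives $|W_k|=O(|W_0|\rho_1^k)$. Take $U^\circ$ from Lemma 2 for the matrix $C_{\rm vis}(\alpha^*)$ and $r_0=\rho_1^2$. Perturb the reference window by $t$ times a fixed lift of $U^\circ$. Then $Y_0=tU^\circ$, $W_0=O(t)$, and

$$Y_{k+1}=C_{\rm vis}(\alpha^*)Y_k+O(\epsilon|Y_k|+t^2\rho_1^{2k}).$$

For small $\epsilon$ and $t$, Lemma 2 gives $|Y_k|\ge a_0tr^k$ with $r>\rho^2$. But the weights are bounded, so Theorem 1 gives $Y_k=O(\rho^{2k})$. This is a contradiction. ∎

**Proof of Theorem 2(c).** Write $F^jQ-Q^*=\tilde c_j\mathbf 1+\tilde w_j$ with $\mathbb E\tilde w_j=0$. Modulo constants, $\tilde w_{j+1}=M\tilde w_j+O(|\tilde w_j|^2)$, and $\tilde w_j\to0$. Hence $\tilde w_j=O(q^j)$ for some $q<\rho_0^2$.

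Since $\tilde c_{j+1}=\rho_0\tilde c_j+O(|\tilde w_j|)$, the limit $\psi(Q)=\lim_j\rho_0^{-j}\tilde c_j$ exists. It is measurable, and $\psi(Q+t\mathbf 1)=\psi(Q)+t$ by (3). By Fubini's theorem, $\psi\ne0$ almost everywhere.

Fix $Q$ with $\psi(Q)\ne0$ and let $N\to\infty$. In the initial window, $c_0\to0$, $\sigma_0\to0$, and consecutive ratios of the constant parts tend to $\rho_0$. Apply Lemma 1 $m$ times. Its hypotheses persist because every ratio tends to $\rho_0$ or $\rho$, both of which lie in $(0,1)$. We obtain $\sigma_m\to0$ and $\theta_m\to0$. For large $N$, the proof of (a) therefore applies from time $m$.

For exact residuals, (3) still holds and $\xi=0$. All three proofs then apply with $\mathcal N=\mathcal V$. ∎

**Proof of Proposition 2.** Redefine $\sigma_k=|W_k|/c_k^2$. Since $\mathcal D$ has finite support, $\xi$ is bounded and $b_j=O(|w_j|)$ pointwise. For each minibatch, (B3) therefore holds with two changes: $\mathbb E\xi$ becomes the batch mean $\bar\xi$, and the second remainder becomes $O(|W|)$.

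The inverse of the first matrix in (B3) is $G^{-1}+O(|W|/|c|^3)$. So, uniformly over minibatches, the solution of (1) is

$$\kappa\,(c-\bar\xi/h)\,\frac d{|d|^2}+O(\sigma).$$

Taking expectations removes $\bar\xi$, and Lemma 1 follows with the new $\sigma$. Choose a norm with $\|C(\alpha^*)\|<\rho^2$. The first equation of (B2), divided by $c_{k+1}^2$, gives $\sigma_{k+1}\le q\sigma_k$ for small $\theta_k,\sigma_k$. The rest of the proofs of (a) and (c) is unchanged. ∎

## C Proof: Convergence Rates

Put $t_i=-\tau_i^*$. These numbers are positive and increasing in $i$, so $\sum_i|\alpha_i^*|=1+2t_{m-1}$. Since $\kappa\le1-\rho$, formula (4) gives

$$
\sum_{i<m}t_i\rho^{-i}\le\rho,\qquad
\kappa\rho^m\ \le\ t_{m-1}=\frac{\kappa}{1-\rho}\cdot\frac{\rho^m}{\sum_{j<m}\rho^{2j}}\ \le\ \frac\rho m.\tag{C1}
$$

Here we used $m\rho^{m-1}\le\sum_{j<m}\rho^{2j}\le1/(1-\rho)$, whose first inequality is the AM–GM inequality.

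**Proof of Corollary 2.** Let $V=mm_\omega Q^*$ and let $r_{\max}$ bound $|r|$. Then $\|V\|_\infty\le r_{\max}/h$. MellowMax dominates the arithmetic mean, so $V\ge-r_{\max}+\gamma P^uV$, where $P^u$ is the irreducible chain of the uniform policy.

The function $u=\max V-V\ge0$ therefore satisfies $u\le2r_{\max}+P^uu$, and it vanishes at some state. Iterating until that state is hit bounds $u$ by $2r_{\max}$ times the largest expected hitting time of $P^u$. Hence $\max Q^*-\min Q^*$ is bounded uniformly in $\gamma$. The policy $\pi(a\mid s)\propto e^{\omega Q^*(s,a)}$ thus stays in a compact set of strictly positive policies.

We have $M=(1-\beta)I+\beta\gamma P^\pi$, where the state-action chain $P^\pi$ is irreducible. Its eigenvalue $1$ is simple. Every other eigenvalue $\lambda$ satisfies $|1-\beta+\beta\gamma\lambda|<1$ for all $\gamma\in[0,1]$. Compactness and continuity of the spectral radius give $\delta$.

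Now let $|\mu|\le1-7/m$, and suppose (5) has a root with $|z|\ge\rho^2$. By (C1) and $(1-\frac1{2m})^{1-2m}\le e$,

$$|z|\le|\mu|\big(1+2t_{m-1}\rho^{-2m}\big)\le\Big(1-\frac7m\Big)\Big(1+\frac{2e}m\Big)<1-\frac1m<\rho^2,$$

a contradiction. So $R<\rho^2$. Also $1-7/m<\rho^2<\rho_0^2$. Theorem 2(c) and Proposition 2 apply. ∎

**Proof of Corollary 3.** (i) As $\gamma\to1$ we have $t_0\to\rho$, and (5) tends to

$$z^2-\mu(1+\rho)z+\mu\rho=0,$$

where $\mu\in[0,\lambda]$ is an eigenvalue of $P$. The largest root modulus is at least $\sqrt{\mu\rho}$. Equality holds when $\mu\le\rho$, because the discriminant is then nonpositive. By Proposition 1, the eigenvalue $\gamma\lambda$ is visible for almost every reward vector. Compare $\sqrt{\lambda\rho}$ with $\rho$ and with $\rho^2$, and apply Theorem 2 and continuity of roots.

(ii) The product of the roots of (5) has modulus $|\mu|t_{m-1}$. By (C1),

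$$\chi(\mu)^{m+1}\ge\kappa|\mu|\rho^m>\rho^{2m+2},$$

so $R_{\rm vis}>\rho^2$. For the second claim, any root with $|z|\ge\rho$ satisfies

$$|z|=|\mu|\,\Big|1+(1-z^{-1})\sum_{i<m}t_iz^{-i}\Big|\le3|\mu| .$$

This is impossible if $|\mu|<\rho/3$. Hence $R<\rho$. ∎

## D Proof: The Examples

**Proof of Proposition 3.** Let $Z$ indicate that the episode continues. Then $\hat e(Q)=1-(1-\gamma Z)Q$, and $1-\gamma Z$ has mean $A$ and second moment $K$. If $\Delta_k\ne0$, solving (1) gives $\Delta_k\tau_k=\kappa'(Q_k-A/K)$, so

$$Q_{k+1}=\beta+b\big(Q_k-\kappa'(Q_k-A/K)\big).$$

This affine map has slope in $(0,1)$ and fixed point $Q_\infty$. The fixed point is a strict convex combination of $1/A$ and $A/K<1/A$.

Once $\Delta_k\ne0$ and $Q_k\ne Q_\infty$, both conditions persist, and $Q_k\to Q_\infty$. It remains to see that this situation is reached. If $Q_k=Q_\infty$, the run stays there until the window is constant, and then moves to $F(Q_\infty)\ne Q_\infty$. Any constant window other than $Q^*$ becomes nonconstant in one step. ∎

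**Proof of Theorem 3.**

*Geometry.* Here $Q^*(s)=s/(1-\gamma\lambda)$. For $Q(s)=Q^*(s)+c+ws$,

$$\|\hat e(Q)\|^2=\|\xi\|^2+h^2c^2+(1+\gamma^2-2\gamma\lambda)w^2+\frac{2\gamma^2(1-\lambda^2)}{1-\gamma\lambda}\,w .$$

Rescale the two coordinates so that, up to a positive factor and an additive constant, this equals $c^2+(w-1)^2$. The backup is still $M=\operatorname{diag}(\gamma,\gamma\lambda)$.

The minimizer on the line through $x=(c,w)$ with slope $p$ is the foot of the perpendicular from $(0,1)$:

$$\phi(x,p)=x+\frac{p(1-w)-c}{1+p^2}\,(1,p).$$

If $p_k$ is the slope of the line through $x_{k-1}$ and $x_k$, then $x_{k+1}=M\phi(x_k,p_k)$. This defines a rational map $\Psi:(x_k,p_k)\mapsto(x_{k+1},p_{k+1})$ of $\mathbb R^3$, which is singular at the origin.

*Removing the singularity.* Expanding gives

$$\phi(x,p)-\phi(x,p')=\frac{p-p'}{(1+p^2)(1+p'^2)}\,(u_1,u_2),$$

where

$$u_1=(1-w)(1-pp')+c(p+p'),\qquad u_2=(1-w)(p+p')-c(1-pp').$$

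Both $x_k$ and $x_{k+1}$ lie on the line of slope $p_{k+1}$, so

$$x_{k+2}-x_{k+1}=M\big(\phi(x_k,p_{k+1})-\phi(x_k,p_k)\big).$$

Hence $X_k=(x_k,p_k,p_{k+1})$ evolves under

$$\Phi(x,p,p')=\big(M\phi(x,p),\ p',\ \lambda u_2/u_1\big),$$

which is analytic near $0$.

The points $X_k$ lie in the set $\Gamma$ on which $M\phi(x,p)-x$ is a multiple of $(1,p')$. The identity above shows that $\Gamma$ is locally invariant under $\Phi$. Its defining equation has linear part $(\gamma\lambda-1)w$, so near $0$ it is an analytic graph over $(c,p,p')$. In these coordinates, the derivative of $\Phi|_\Gamma$ at $0$ is

$$(c,p,p')\mapsto\big(\gamma p,\ p',\ \lambda(p+p'-c)\big).$$

Its characteristic polynomial is $f(z)=z^3-\lambda z^2-\lambda z+\lambda\gamma$.

*Null sets.* The projection $(x,p,p')\mapsto(x,p)$ has a rational inverse on $\Gamma$ wherever the first coordinate of $M\phi(x,p)-x$ is nonzero. That coordinate has linear part $\gamma p-c$, so this holds on a dense open subset of $\Gamma$ near $0$. There the projection conjugates $\Phi|_\Gamma$ to $\Psi$.

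Since $f(0)\ne0$, the Jacobian determinant of $\Psi$ is not identically zero. Thus $\Psi$ is a local diffeomorphism outside a null algebraic set, and preimages of null sets under $\Psi$ are null. In particular, almost every orbit is defined for all time. Windows with finite slope map onto the triples $(x_0,p_0)$ by a submersion, so it suffices to prove both claims for these triples.

*Below the threshold.* By the Schur–Cohn criterion, all roots of $z^3+a_2z^2+a_1z+a_0$ lie in the open unit disk if its value at $1$ is positive, its value at $-1$ is negative, and $1-a_0^2>|a_1-a_0a_2|$. For $f$, these conditions read

$$1-\lambda(2-\gamma)>0,\qquad \lambda\gamma<1,\qquad 1-\lambda^2\gamma^2>\lambda(1-\lambda\gamma).$$

The last two always hold. So if $\lambda<1/(2-\gamma)$, the origin attracts a neighborhood in $\Gamma$, and this neighborhood projects onto a set of positive measure.

*Above the threshold.* If $\lambda>1/(2-\gamma)$, then $f(1)<0$ and $f$ has a real root greater than one. Consider an orbit that is defined for all time and has $x_k\to0$. The foot $(\bar c_k,\bar w_k)=M^{-1}x_{k+1}$ tends to $0$. Perpendicularity gives $p_k=\bar c_k/(1-\bar w_k)\to0$, so $X_k\to0$ in $\Gamma$.

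We use the center-stable manifold theorem [15, Theorem III.7] in the following form. If a smooth local diffeomorphism has an eigenvalue of modulus greater than one at a fixed point, then all forward orbits that stay sufficiently near that point lie in a $C^1$ submanifold of positive codimension.

Thus $X_k$ eventually lies in a fixed submanifold of dimension at most two, whose projection to $\mathbb R^3$ is null. The initial triple lies in the countable union of the preimages of this null set under the iterates of $\Psi$. That union is null. ∎
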